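\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{note}{Note}

\newcommand{\qz}{\ensuremath{\mathcal Q_0}}
\newcommand{\qu}{\ensuremath{\mathcal Q^{\mathrm u}_0}}
\newcommand{\tu}{\ensuremath{\mathcal T^{\mathrm u}}}
\newcommand{\ii}{\imath}
\newcommand{\sD}{\mathcal D}
\newcommand{\sG}{\mathcal G}
\newcommand{\sH}{\mathcal H}
\newcommand{\sJ}{\mathcal J}
\newcommand{\sP}{\mathcal P}
\newcommand{\sU}{\mathcal U}
\newcommand{\sV}{\mathcal V}
\newcommand{\sX}{\mathcal X}
\newcommand{\Q}{\mathsf Q}
\newcommand{\T}{\mathsf T}
\newcommand{\F}{\mathsf F}
\newcommand{\tabt}{\mathbf t}
\newcommand{\tabf}{\mathbf f}
\newcommand{\Def}{\mathrm{Def}}
\newcommand{\sel}{\mathrm{sel}}
\newcommand{\I}{\mathrm I}
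\newcommand{\pv}{\mathrel{\triangleright}}
\newcommand{\tv}[1]{\langle #1\rangle}

\title{A Complete Cut-Free Calculus for Andrews' Type Theory with
Undefinedness, with Finite Instantiation Sets at All Types}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
{\qu} is Farmer's variant of Andrews' type theory {\qz} in which functions
may be partial and terms may be undefined. Farmer proved that a
Hilbert-style system for {\qu} is sound and complete for general models.
We prove the same for a cut-free tableau calculus in which, on a finite
branch, a quantifier of any type has only finitely many permitted
instances. Truth values, individuals, and functions whose arguments have
purely Boolean types are instantiated by finite tables. At every other
type the instances are the parameters on the branch, single applications
of these parameters to parameters or tables, and at most two fixed terms
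that depend only on the type. Completeness holds for arbitrary sets of
sentences as hypotheses.
\end{abstract}

\section{Introduction}

Church's type theory~\cite{Church40} became a logic with a completeness
theorem when Henkin introduced general models~\cite{Henkin50}. Andrews'
system {\qz}~\cite{Andrews02} is a formulation of it based on equality and
description. Farmer's system {\qu}~\cite{Farmer08}, a successor of his
{\sc pf}~\cite{Farmer90}, adapts {\qz} to the way undefined terms are
handled in ordinary mathematics: an application or a description may fail
to denote, and a predicate is false of a term that does not denote. The
main theorem of~\cite{Farmer08} says that thirteen axiom schemas, a
replacement rule, and modus ponens derive from a set of sentences exactly
its consequences in general models. Axiomatic completeness theorems have
since been given for Farmer's logic Alonzo~\cite{Farmer23} and for a hybrid
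partial type theory~\cite{Manzano23}. For total type theory with
descriptions, the completeness of natural deduction has been
mechanized~\cite{BK26}.

These theorems say little about the form of a proof. A proof may use any
formula as a lemma, and it may instantiate a quantifier with any defined
term.

In total type theory lemmas can be avoided. This was shown by
Takahashi~\cite{Takahashi67} and Prawitz~\cite{Prawitz68}, and for Church's
notation by Andrews~\cite{Andrews71}. Brown~\cite{Brown07} and Brown and
Smolka~\cite{BS10} gave complete cut-free calculi with primitive equality
and extensionality. Backes~\cite{Backes10} and Backes and Brown~\cite{BB11}
added description and choice. There is also a cut-free calculus for a
different logic of higher-order partial functions, with three truth values
and ordered domains~\cite{GLR93}.

Instantiation has been harder to restrict. Backes and Brown~\cite{BB11}
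make the set of instances finite at the base types, but at function types
it remains infinite. Andrews' primitive substitutions~\cite{Andrews89}
build an instance gradually by means of free variables, but the instance
that results can be arbitrarily complex.

In this paper we remove both freedoms from the completeness theorem for
{\qu}. We define a tableau calculus {\tu} and prove
(Theorem~\ref{thm:main}) that, for every set $\sG$ of sentences, it proves
exactly the formulas that hold in all general models of $\sG$. It has the
following properties.
\begin{enumerate}
\item There is no cut rule, not even one restricted to subformulas or to
definedness assertions. Every rule acts on statements already on the
branch.
\item On a finite branch the set of permitted instances is finite at
\emph{every} type. It depends only on the type and on the parameters that
occur on the branch.
\item At the \emph{flat} types, those whose argument types are built from
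the type of truth values alone, the instances are finite tables. At any
other type an instance is a parameter, a term $\lambda y[p\,b\,y]$ with $p$
a parameter and $b$ a parameter or table, or one of at most two fixed
terms.
\end{enumerate}
We know of no earlier cut-free calculus for {\qu}, and of no earlier
complete cut-free calculus for a full type theory, total or partial, with
the second property. Finiteness alone could be had by bounding the size of
instances by the length of the branch. No such growing bound is used here.

The proof uses the possible values of Takahashi and Prawitz in the
relational form given to them by Brown and Smolka~\cite{BS10}. Two
additions are needed. First, beta-conversion is unsound in {\qu}, so we
cannot work with normal forms. We define possible values through contexts
that are false of undefined terms. Second, so few instances need not yield
domains that are closed under application. We therefore include, at each
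nonflat type, an instance $\Omega_n$ built around a valid formula $C_n$.
If a fully developed open branch asserts none of the $C_n$, then $\Omega_n$
represents all the elements of a standard domain at once. If the branch
asserts one of them, it is forced to name every instance of every nonflat
type by a parameter, and the remaining instances generate a general model.

Sections~\ref{sec:syntax} and~\ref{sec:semantics} give the syntax and
semantics. Section~\ref{sec:defs} defines the statements and instances used
by {\tu}, and section~\ref{sec:system} gives its rules.
Section~\ref{sec:meta} develops possible values, section~\ref{sec:complete}
proves soundness and completeness, and section~\ref{sec:conclusion}
concludes. Notes along the way compare {\tu} with earlier systems.

\section{Syntax}\label{sec:syntax}

The \emph{types} are the base types $\ii$ (individuals) and $o$ (truth
values) and the types $(\alpha\beta)$ of functions from $\beta$ to
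$\alpha$. Types associate to the left. Each type has the form
$\delta\beta_n\cdots\beta_1$ with $\delta$ a base type and $n\ge0$, and the
$\beta_j$ are its \emph{argument types}. A type is \emph{finite} if $\ii$
does not occur in it, and \emph{flat} if its argument types are finite.
Thus base types and finite types are flat, and $\alpha\beta$ is flat iff
$\alpha$ is flat and $\beta$ is finite.

The \emph{wffs} of {\qu} are built from typed variables and constants by
application and abstraction. A \emph{formula} is a wff of type $o$, and a
\emph{sentence} is a closed formula. The logical constants are $\Q_\alpha$,
of type $o\alpha\alpha$, and, for $\alpha\ne o$, $\iota_\alpha$, of type
$\alpha(o\alpha)$. There may be any number of nonlogical constants. We
write $A=B$ for $\Q_\alpha AB$, $\I x\,A$ for $\iota_\alpha[\lambda x\,A]$,
and $B[A/x]$ for substitution. The connectives and the quantifiers
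$\forall$, $\exists$, $\exists_1$ are the abbreviations
of~\cite[section~4]{Farmer08}. They contain no constants except the
$\Q_\alpha$.

Let $\kappa$ be the cardinality of the set of wffs. We add $\kappa$
\emph{new} constants of each type, and we call all nonlogical constants,
old or new, \emph{parameters}. One parameter $c_0$ of type $\ii$ is fixed.

The \emph{tables} of a flat type are defined inductively.
\begin{enumerate}
\item The tables of type $o$ are two symbols $\tabt$ and $\tabf$.
\item The tables of type $\ii$ are the parameters of type $\ii$.
\item A table of flat type $\alpha\beta$ is a partial function from the
tables of type $\beta$ to the tables of type $\alpha$. It must be total if
$\alpha=o$.
\end{enumerate}
A finite type has finitely many tables, so every table is a finite object.
In tableaux we allow tables as additional atomic symbols in wffs, and we
call a closed wff in this wider sense a \emph{term}. A parameter inside a
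table counts as occurring wherever the table occurs.

\section{Semantics}\label{sec:semantics}

We use the semantics of~\cite{Farmer08}, writing $\bot$ for the absence of
a value. Let $\bot_o=\F$, and let $\bot_\alpha=\bot$ for $\alpha\ne o$. The
marker $\bot$ is different from both truth values and from every function.
We write $\tv{\cdots}$ for the truth value of a condition.

A \emph{frame} is a family of nonempty sets $\sD_\alpha$, none containing
$\bot$, such that $\sD_o=\{\T,\F\}$ and $\sD_{\alpha\beta}$ is a set of
functions from $\sD_\beta$ to $\sD_\alpha\cup\{\bot_\alpha\}$. The domain
$\sD_{\alpha\beta}$ is \emph{full} if it contains all such functions. For
$f$ of type $\alpha\beta$ and $d$ of type $\beta$, let $f\cdot d$ be
$\bot_\alpha$ if $f$ or $d$ is $\bot$, and $f(d)$ otherwise. Define, at all
suitable types,
\[
q_\alpha(d)(d')=\tv{d=d'},\qquad k(d)(d')=d,\qquad
s(f)(g)(d)=(f\cdot d)\cdot(g\cdot d).
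\]
For $r:\sD_\alpha\to\{\T,\F\}$ with $\alpha\neq o$, let $\sel(r)$ be $d$ if
$r$ is true at $d$ and nowhere else, and $\bot$ if there is no such $d$.
Let $\sel_\alpha$ be the restriction of $\sel$ to $\sD_{o\alpha}$.

A \emph{general model} consists of a frame and an interpretation $\sJ$ of
the constants in it, with $\sJ(\Q_\alpha)=q_\alpha$ and
$\sJ(\iota_\alpha)=\sel_\alpha$, such that the clauses
\begin{gather*}
\sV_\varphi(x)=\varphi(x),\qquad \sV_\varphi(c)=\sJ(c),\qquad
\sV_\varphi(AB)=\sV_\varphi(A)\cdot\sV_\varphi(B),\\
\sV_\varphi(\lambda x\,B)(d)=\sV_{(\varphi:x/d)}(B)
\end{gather*}
give every abstraction a value in the frame under every assignment
$\varphi$. The model is \emph{standard} if all its function domains are
full. We write $\sG\models A$ if the formula $A$ is true under all
assignments in every general model of $\sG$.

The next lemma adapts Andrews' description of general models by
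combinators~\cite{Andrews72}.

\begin{lemma}[Generation]\label{lem:gen}
Suppose a frame contains $k$, $s$, and $q_\alpha$ at all types and contains
$\sel_\ii$. Then it contains every $\sel_\alpha$, and every interpretation
of the parameters in it gives a general model.
\end{lemma}

\begin{proof}
Consider expressions built by application from variables and elements of
the frame, evaluated by the operation $\cdot\,$. Put
\[
[x]x=s\,k\,k,\qquad [x]a=k\,a,\qquad [x](MN)=s\,([x]M)\,([x]N),
\]
where $a$ is an element or a variable other than $x$. By induction on $M$,
the value of $[x]M$ is an element of the frame, namely the function sending
$d$ to the value of $M$ at $x=d$. Replacing abstractions from the inside
out, we see that the valuation clauses stay within the frame for every wff
whose constants have interpretations in it. In particular the connectives
and quantifiers are available and have their usual meanings.

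We obtain $\sel_\alpha$ by induction on $\alpha$. Let $\alpha=\gamma\beta$,
let $r$ be a variable of type $o\alpha$, and let $G$ be
\[
\lambda x_\beta\,\exists f[rf\wedge fx]\ \text{ if }\gamma=o,\qquad
\lambda x_\beta\,\I y_\gamma\,\exists f[rf\wedge fx=y]\ \text{ otherwise.}
\]
If $r$ is true of exactly one function, $G$ denotes that function. Hence,
whatever individual is assigned to $z$, the wff
\[
\lambda r\,\bigl[[\lambda w_\ii\,G]\,
[\I y_\ii\,[y=z\wedge\exists_1 f[rf]]]\bigr]
\]
denotes $\sel_\alpha$.
\end{proof}

The frame of any general model satisfies the hypothesis of this lemma, so
its parameters may be reinterpreted freely.

\begin{lemma}[Flat Domains]\label{lem:flat}
In a general model, the domain of every flat function type is full.
\end{lemma}

\begin{proof}
Let $\alpha\beta$ be flat, so that $\sD_\beta$ is finite, and let
$f:\sD_\beta\to\sD_\alpha\cup\{\bot_\alpha\}$. Let $d_1,\dots,d_m$ be the
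arguments at which $f$ is not $\bot_\alpha$. Assign $d_j$ to $x_j$ and
$f(d_j)$ to $y_j$. Then $f$ is the value of $\lambda x\bigvee_j[x=x_j]$ if
$\alpha=o$, and of $\lambda x\,\I y\bigvee_j[x=x_j\wedge y=y_j]$ otherwise.
\end{proof}

When the flat domains are full and the individual parameters have values,
each table $\tau$ has a value $|\tau|$. We put $|\tabt|=\T$ and
$|\tabf|=\F$. At a function type, $|\tau|$ sends $|\sigma|$ to
$|\tau(\sigma)|$ if $\sigma\in\operatorname{dom}\tau$, and to $\bot$
otherwise. This is well defined because, by induction, $\sigma\mapsto
|\sigma|$ is a bijection from the tables of a finite type onto its domain.

\section{Definitions and Abbreviations}\label{sec:defs}

A tableau contains \emph{statements} about wffs. The \emph{atoms} are:
\begin{enumerate}
\item formulas $A$;
\item expressions $A\Downarrow c$, with $A$ of type $\ii$ and $c$ a
parameter or variable of type $\ii$, saying that $A$ has the same value as
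$c$;
\item expressions $\Def(A)$, with $A$ of function type, saying that $A$ is
defined.
\end{enumerate}
Statements are built from atoms and the true statement $\top$ by negation
$\neg\Phi$, conjunction $\Phi\sqcap\Psi$, and existential quantification
$\Sigma x\,\Phi$, where $x$ must occur free in $\Phi$. Their truth in a
general model is defined classically, with $x_\alpha$ ranging over
$\sD_\alpha$. These operations are not part of the language of wffs. We
abbreviate as follows.
\begin{center}
\begin{tabular}{lll}
$\Phi\sqcup\Psi$ & stands for & $\neg(\neg\Phi\sqcap\neg\Psi)$.\\
$\Phi\to\Psi$ & stands for & $\neg(\Phi\sqcap\neg\Psi)$.\\
$\Pi x\,\Phi$ & stands for & $\neg\Sigma x\,\neg\Phi$.\\
$\Def(A_o)$ & stands for & $\top$.\\
$\Def(A_\ii)$ & stands for & $\Sigma x\,(A\Downarrow x)$, with $x$ not free
in $A$.
\end{tabular}
\end{center}
An empty disjunction is $\neg\top$.

A \emph{test} of type $\alpha$ is an atom with a hole $\square$ of type
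$\alpha$, formed as follows. The \emph{basic} tests are $\square$ at type
$o$, $\square\Downarrow c$ at type $\ii$ for each parameter $c$ of that
type, and $\Def(\square)$ at function types. If $E$ is a test of type
$\alpha$ and $B$ is a term of type $\beta$, then $E[\square B]$ is a test of
type $\alpha\beta$. By induction on $E$, the atom $E[A]$ is false whenever
$A$ has the value $\bot_\alpha$.

We now define the instances. Fix an effective enumeration
$\alpha_0,\alpha_1,\dots$ of the nonflat types, without repetitions.
\begin{center}
\begin{tabular}{lll}
$\mathbf K$ & stands for & $\lambda x\lambda y\,x$, at any suitable type.\\
$\mathbf S$ & stands for & $\lambda f\lambda g\lambda x\,[fx[gx]]$, at any
suitable type.\\
$\nexists x\,B$ & stands for & $[\lambda x\,\tabf]=[\lambda x\,B]$.\\
$N_n$ & stands for & $\nexists y\,\nexists z\,[z=y]$, with $y,z$ of type
$\alpha_n$.\\
$C_n$ & stands for & $N_0=N_{n+1}$.\\
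$W^n_o$ & stands for & $C_n$.\\
$W^n_\ii$ & stands for & $\I y_\ii\,C_n$.\\
$W^n_{\gamma\beta}$ & stands for &
$[\lambda w_\ii\lambda x_\beta\,W^n_\gamma]\,W^n_\ii$.\\
$\Omega_n$ & stands for & $\lambda x_\beta\,W^n_\gamma$, where
$\alpha_n=\gamma\beta$.
\end{tabular}
\end{center}
The formula $N_n$ says that everything of type $\alpha_n$ is equal to
something. Thus $N_n$ and $C_n$ are valid.

Let $\Gamma$ be a set of closed statements. An expression is \emph{over}
$\Gamma$ if each of its parameters is $c_0$ or occurs in $\Gamma$. A
\emph{name} is a table, or a parameter of nonflat type. The set
$\sU_\alpha(\Gamma)$ of \emph{instances} of type $\alpha$ consists of the
names of type $\alpha$ over $\Gamma$ and, if $\alpha$ is the nonflat type
$\alpha_n$, also of:
\begin{enumerate}
\item the terms $\lambda y[p\,b\,y]$ of type $\alpha$, where $p$ is a
parameter over $\Gamma$ and $b$ is a name over $\Gamma$;
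\item any of the terms $\mathbf K$, $\mathbf S$, $\Q_\beta$, $\iota_\ii$
that has type $\alpha$;
\item the term $\Omega_n$.
\end{enumerate}

\begin{proposition}[Finiteness]\label{prop:finite}
If $\Gamma$ is finite, then $\sU_\alpha(\Gamma)$ is finite for every
$\alpha$. If $\alpha$ is nonflat, at most two of its members contain no
parameters.
\end{proposition}

\begin{proof}
There are finitely many names of each type over $\Gamma$. In the first
clause there are finitely many choices of $p$, and the type of $p$
determines that of $b$. In arrow notation, the terms of the second clause
have types of the forms
\[
\beta\to\gamma\to\beta,\quad
(\beta\to\gamma\to\delta)\to(\beta\to\gamma)\to\beta\to\delta,\quad
\beta\to\beta\to o,\quad (\ii\to o)\to\ii .
\]
Within each form the type determines the term. The only type having two of
these forms is the flat type $ooo$.
\end{proof}

\section{Proof System}\label{sec:system}

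The following clauses assign an \emph{unfolding} to certain closed atoms.
Here $E$ is any test and $\tau$ is a table of function type.
\begin{itemize}
\item[] \textbf{U1 (Abstraction)}\quad
$E[[\lambda x\,B]A]\ \leadsto\ \Def(A)\sqcap E[B[A/x]]$.
\item[] \textbf{U2 (Description)}\quad
$E[\iota_\alpha P]\ \leadsto\
\Sigma x_\alpha\,([P=\Q_\alpha x]\sqcap E[x])$.
\item[] \textbf{U3 (Tables)}\quad
$E[\tau A]\ \leadsto\
\bigsqcup_{\sigma\in\operatorname{dom}\tau}
([A=\sigma]\sqcap E[\tau(\sigma)])$.
\item[] \textbf{U4 (Truth Values)}\quad
$[A_o=B_o]\ \leadsto\ (A\sqcap B)\sqcup(\neg A\sqcap\neg B)$.
\item[] \textbf{U5 (Individuals)}\quad
$[A_\ii=B_\ii]\ \leadsto\
\Sigma x\,((A\Downarrow x)\sqcap(B\Downarrow x))$.
\item[] \textbf{U6 (Functions)}\quad
$[A_{\alpha\beta}=B_{\alpha\beta}]\ \leadsto$
\[
\Def(A)\sqcap\Def(B)\sqcap
\Pi x_\beta\,\bigl((\Def(Ax)\sqcup\Def(Bx))\to[Ax=Bx]\bigr).
\]
\item[] \textbf{U7 (Definedness)}\quad
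$\Def(\Q_\alpha A)\leadsto\Def(A)$, and $\Def(h)\leadsto\top$ if $h$ is a
parameter, logical constant, table, or abstraction of function type.
\item[] \textbf{U8 (Boolean Tables)}\quad
$\tabt\leadsto\top$ and $\tabf\leadsto\neg\top$.
\end{itemize}
Once the names of bound variables and the order of disjuncts are fixed, an
atom has at most one unfolding.

A rule applies to a set $\Gamma$ of closed statements that contains its
premises. We write the premises to the left of $/$ and separate the
\emph{alternatives} by $\mid$. An application with no alternatives
\emph{closes} $\Gamma$. The rules of {\tu} are these.
\begin{itemize}
\item[] \textbf{T1 (Connectives)}\quad $\neg\top$ closes $\Gamma$, and
\[
\neg\neg\Phi\ /\ \Phi,\qquad \Phi\sqcap\Psi\ /\ \Phi,\Psi,\qquad
\neg(\Phi\sqcap\Psi)\ /\ \neg\Phi\mid\neg\Psi.
\]
\item[] \textbf{T2 (Witness)}\quad $\Sigma x\,\Phi\ /\ \Phi[p/x]$, where $p$
is a parameter that is not over $\Gamma$.
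\item[] \textbf{T3 (Instantiation)}\quad
$\neg\Sigma x_\alpha\,\Phi\ /\ \neg\Phi[u/x]$, where
$u\in\sU_\alpha(\Gamma)$.
\item[] \textbf{T4 (Unfolding)}\quad $\Phi\ /\ \Psi$ and
$\neg\Phi\ /\ \neg\Psi$, where $\Phi\leadsto\Psi$.
\item[] \textbf{T5 (Strictness)}\quad $E[AB]\ /\ \Def(A),\Def(B)$, where $E$
is a basic test.
\item[] \textbf{T6 (Identity)}\quad $\neg(c\Downarrow c')$ closes $\Gamma$
if $c\approx_\Gamma c'$. Here $\approx_\Gamma$ is the least equivalence
relation on individual parameters that relates $c_1$ to $c_2$ whenever
$(c_1\Downarrow c_2)\in\Gamma$.
\item[] \textbf{T7 (Mating)}\quad Let $M$ be $pA_1\cdots A_m$ and $M'$ be
$pB_1\cdots B_m$, with $p$ a parameter and $m\ge0$. Let $\Delta$ be the list
of alternatives $\neg[A_1=B_1]\mid\cdots\mid\neg[A_m=B_m]$. The rules are
\[
\begin{array}{rcll}
M,\ \neg M' &/& \Delta & \text{at type }o,\\
\Def(M),\ \neg\Def(M') &/& \Delta & \text{at function types},\\
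M\Downarrow c,\ \neg(M'\Downarrow c') &/& \Delta\mid\neg(c\Downarrow c') &
\text{at type }\ii,\\
M\Downarrow c,\ M'\Downarrow c' &/& \Delta\mid c\Downarrow c' &
\text{at type }\ii.
\end{array}
\]
\end{itemize}
The \emph{refutable} finite sets are defined inductively: $\Gamma$ is
refutable if some rule applies to it and the result of adding each
alternative to $\Gamma$ is refutable. By Proposition~\ref{prop:finite}, a
finite set admits only finitely many rule applications, up to the choice of
the witness in T2.

Let $\sG$ be a set of sentences and $A$ a formula of the original language.
Let $A^*$ result from $A$ by replacing its free variables with distinct new
parameters. We write $\sG\vdash_{\mathrm t}A$ if $\sG_0\cup\{\neg A^*\}$ is
refutable for some finite $\sG_0\subseteq\sG$.

\begin{note}[Origin of the Rules]
U1, U6, and T5 correspond to Farmer's axiom schemas for beta-reduction,
extensionality, and improper application. U2 is Russell's analysis of a
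description, with the surrounding atom as its scope. T7 adapts the mating
and decomposition rules of~\cite{Brown07,BS10}. In those calculi
beta-reduction is a normalization step. Here a redex behaves as a
conjunction, one conjunct being the definedness of its argument.
\hfill$\blacksquare$
\end{note}

\section{Some Metatheorems}\label{sec:meta}

A \emph{Hintikka set} is a set $\sH$ of closed statements with two
properties. For every application to $\sH$ of a rule other than T2, some
alternative is contained in $\sH$; in particular, no rule closes $\sH$. And
if $\Sigma x\,\Phi\in\sH$, then $\Phi[p/x]\in\sH$ for some parameter $p$.

Fix a Hintikka set $\sH$ for this section. All parameters, terms, tests,
and statements are over $\sH$, and ``instance'' refers to the sets
$\sU_\alpha(\sH)$.

For a closed statement $\Phi$, write $\Phi\pv\T$ if $\neg\Phi\notin\sH$,
and $\Phi\pv\F$ if $\Phi\notin\sH$. We read $\pv$ as ``has the possible
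value''. The following facts restate closure under T1--T4, and we use them
without comment.
\begin{itemize}
\item $\top\pv\T$. If $\Phi$ has a possible value, $\neg\Phi$ has the
opposite one.
\item A conjunction has the possible value $\T$ if both conjuncts do, and
$\F$ if one does.
\item $\Sigma x\,\Phi\pv\T$ if $\Phi[u/x]\pv\T$ for some instance $u$.
\item $\Sigma x\,\Phi\pv\F$ if $\Phi[p/x]\pv\F$ for every parameter $p$.
\item An atom has every possible value of its unfolding.
\end{itemize}

By induction on $\alpha$ we now define a set $\sX_\alpha$ of
\emph{candidates}, a set of \emph{valued tests} $(E,e)$ with
$e:\sX_\alpha\to\{\T,\F\}$, a relation $\pv$ between terms and candidates,
and a set $\sD_\alpha\subseteq\sX_\alpha$. Write $\bar c$ for the
$\approx_{\sH}$-class of an individual parameter $c$.
\begin{enumerate}
\item $\sX_o=\{\T,\F\}$. The only valued test is $\square$ paired with the
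identity function.
\item $\sX_\ii$ consists of $\bot$ and the classes $\bar c$. The valued
tests are the pairs $(\square\Downarrow c,\ a\mapsto\tv{a=\bar c})$.
\item $\sX_{\alpha\beta}$ consists of $\bot$ and all functions from
$\sD_\beta$ to $\sX_\alpha$. The valued tests are
$(\Def(\square),\ f\mapsto\tv{f\ne\bot})$ and the pairs
$(E[\square B],\ f\mapsto e(f\cdot d))$, where $(E,e)$ is a valued test of
type $\alpha$ and $B\pv d\in\sD_\beta$.
\end{enumerate}
At each type, put
\begin{align*}
A\pv a\quad&\text{iff}\quad E[A]\pv e(a)\text{ for every valued test }(E,e),\\
\sD_\alpha&=\{a\in\sX_\alpha\setminus\{\bot\}\mid
u\pv a\text{ for some }u\in\sU_\alpha(\sH)\}.
\end{align*}
At type $o$ the two uses of $\pv$ agree. Every valued test of type $\alpha$
satisfies $e(\bot_\alpha)=\F$. We do not yet know that the $\sD_\alpha$
form a frame, since a member of $\sD_{\alpha\beta}$ is only required to take
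its values in $\sX_\alpha$.

\begin{lemma}[Possible Values]\label{lem:pv}\
\begin{enumerate}
\item If $A\pv a$, then $\Def(A)\pv\tv{a\ne\bot}$.
\item Let $A$ have type $\alpha\beta$. Then $A\pv\bot$ iff
$\Def(A)\notin\sH$. For $f\ne\bot$, $A\pv f$ iff $\Def(A)\pv\T$ and
$AB\pv f(d)$ whenever $B\pv d\in\sD_\beta$.
\item Let $A$ have type $\alpha\beta$. If $A\pv f$ and
$B\pv d\in\sD_\beta$, then $AB\pv f\cdot d$. If $B\pv\bot$, then
$AB\pv\bot_\alpha$.
\item If $\Def(B)\pv\T$ and $C[B/x]\pv a$, then $[\lambda x\,C]B\pv a$.
\item Let $f:\sD_\beta\to\sX_\alpha$. If $C[B/x]\pv f(d)$ whenever
$B\pv d\in\sD_\beta$, then $\lambda x\,C\pv f$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) is immediate except at type $\ii$. There, if $a=\bar c$, then $c$ is an
instance and $(A\Downarrow c)\pv\T$. If $a=\bot$, then
$(A\Downarrow c)\pv\F$ for all $c$.

Repeated use of T5 shows, for every test $E$, that $E[A]\in\sH$ implies
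$\Def(A)\in\sH$ when $A$ has function type, and that $E[AB]\in\sH$ implies
$\Def(B)\in\sH$. With (1), this gives the first claim of (2) and the second
claim of (3). The other claims of (2) and (3) follow directly from the
definition of valued tests.

For (4), let $(E,e)$ be a valued test. The atom $E[[\lambda x\,C]B]$ unfolds
to $\Def(B)\sqcap E[C[B/x]]$, which has the possible value $e(a)$. Finally,
(5) follows from U7, (1), (2), and (4).
\end{proof}

We will use the following \emph{quantifier principle}. Suppose every
parameter of type $\beta$ has a possible value in $\sD_\beta$. Let
$g:\sD_\beta\to\{\T,\F\}$, and suppose $\Phi[u/x]\pv g(d)$ whenever $u$ is a
parameter or instance and $u\pv d\in\sD_\beta$. Then
\[
\Sigma x\,\Phi\pv\tv{g(d)=\T\text{ for some }d},\qquad
\Pi x\,\Phi\pv\tv{g(d)=\T\text{ for all }d}.
\]
Indeed, if $g(d)=\T$, an instance $u\pv d$ gives $\Phi[u/x]\pv\T$. If $g$ is
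never $\T$, then $\Phi[p/x]\pv\F$ for every parameter $p$. The claim for
$\Pi$ is dual.

\begin{lemma}[Tables, Parameters, and Equality]\label{lem:main}
For every type $\alpha$:
\begin{enumerate}
\item[(a)] If $\alpha$ is flat, then
$\sD_\alpha=\sX_\alpha\setminus\{\bot\}$, and this set consists of the
values $|\tau|$ of the tables of type $\alpha$, where $|c|=\bar c$.
Moreover, $\tau\pv|\tau|$.
\item[(b)] Every parameter of type $\alpha$ has a possible value in
$\sD_\alpha$.
\item[(c)] If $A\pv a$ and $B\pv b$ with $a,b\in\sX_\alpha$, then
$[A=B]\pv\tv{a=b\ne\bot}$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use simultaneous induction on $\alpha$.

(a) At type $o$ use U8. At type $\ii$ we have $c\pv\bar c$ by T6 and the
definition of $\approx_{\sH}$. Let $\alpha=\gamma\beta$ be flat. By the
induction hypothesis, every member of $\sX_\alpha\setminus\{\bot\}$ is the
value of a table, so it suffices to show $\tau\pv|\tau|$. By U7,
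$\Def(\tau)\pv\T$. Let $B\pv d\in\sD_\beta$, and let $(E,e)$ be a valued
test of type $\gamma$. For $\sigma\in\operatorname{dom}\tau$, the induction
hypothesis gives
\[
[B=\sigma]\pv\tv{d=|\sigma|},\qquad E[\tau(\sigma)]\pv e(|\tau(\sigma)|).
\]
Exactly one table $\sigma$ of type $\beta$ has the value $d$. By U3,
$E[\tau B]$ has the possible value $e(|\tau(\sigma)|)$ if this $\sigma$ is
in $\operatorname{dom}\tau$, and $\F=e(\bot_\gamma)$ otherwise. Hence
$\tau B\pv|\tau|(d)$, as required.

(b) It suffices to find a possible value other than $\bot$. Such a value
lies in $\sD_\alpha$ by (a) if $\alpha$ is flat, and otherwise because the
parameter is an instance. Type $\ii$ is covered by (a). Let $p$ have another
type, with argument types $\beta_1,\dots,\beta_n$. For $m\le n$ and
$\vec d\in\sD_{\beta_1}\times\cdots\times\sD_{\beta_m}$, let
\[
\sP(\vec d)=\{pB_1\cdots B_m\mid B_j\pv d_j\text{ for all }j\}.
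\]
If $A_j\pv d_j$ and $B_j\pv d_j$, then $\neg[A_j=B_j]\notin\sH$ by (c) at
$\beta_j$. So when T7 is applied to two members of $\sP(\vec d)$, no
alternative from $\Delta$ is in $\sH$. By downward induction on $m$ we
define a common possible value $a(\vec d)$ of all members of $\sP(\vec d)$.

Suppose $m=n$ and the resulting type is $o$. If some member of $\sP(\vec d)$
is in $\sH$, let $a(\vec d)=\T$; by T7, no member has its negation in $\sH$.
Otherwise let $a(\vec d)=\F$.

Suppose $m=n$ and the resulting type is $\ii$. If $\sH$ contains no atom
$M\Downarrow c$ with $M\in\sP(\vec d)$, let $a(\vec d)=\bot$. Otherwise
choose such an atom and let $a(\vec d)=\bar c$. Let $M'\in\sP(\vec d)$. If
$(M'\Downarrow c')\in\sH$, then $\bar c'=\bar c$ by T7. If
$\neg(M'\Downarrow c')\in\sH$, then $\bar c'\ne\bar c$ by T7 and T6. Thus
$M'\pv\bar c$.

Suppose $m<n$. If $m\ge1$ and $\sH$ contains no $\Def(M)$ with
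$M\in\sP(\vec d)$, let $a(\vec d)=\bot$. Otherwise let $a(\vec d)$ be the
function $d\mapsto a(\vec d,d)$. In the second case $\Def(M')\pv\T$ for all
$M'\in\sP(\vec d)$, by U7 if $m=0$ and by T7 if $m\ge1$. In both cases
Lemma~\ref{lem:pv}(2) shows that $a(\vec d)$ is a common possible value.

For $m=0$ this is a possible value of $p$ other than $\bot$.

(c) At type $o$ use U4. At type $\ii$ the parameters and the instances
coincide, and
$((A\Downarrow c)\sqcap(B\Downarrow c))\pv\tv{a=b=\bar c}$ for each of them.
So U5 gives the claim.

Let $\alpha=\gamma\beta$. If $a$ or $b$ is $\bot$, one of the first two
conjuncts in U6 has the possible value $\F$. Otherwise both have the
possible value $\T$. Let $u\pv d\in\sD_\beta$. Then $Au\pv a(d)$ and
$Bu\pv b(d)$, so Lemma~\ref{lem:pv}(1) and (c) at $\gamma$ give
\[
\bigl((\Def(Au)\sqcup\Def(Bu))\to[Au=Bu]\bigr)\pv\tv{a(d)=b(d)}.
\]
By (b) at $\beta$ and the quantifier principle, the third conjunct has the
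possible value $\tv{a=b}$.
\end{proof}

\begin{lemma}[Logical Constants]\label{lem:const}
$\Q_\alpha\pv q_\alpha$. If $\alpha\ne o$ and
$P\pv r\in\sX_{o\alpha}\setminus\{\bot\}$, then
$\iota_\alpha P\pv\sel(r)$. In particular, $\iota_\alpha\pv\sel_\alpha$.
\end{lemma}

\begin{proof}
If $A\pv d\in\sD_\alpha$, then $\Q_\alpha A\pv q_\alpha(d)$ by U7,
Lemma~\ref{lem:main}(c), and Lemma~\ref{lem:pv}(1,2). Hence
$\Q_\alpha\pv q_\alpha$.

Let $(E,e)$ be a valued test of type $\alpha$. If $u\pv d\in\sD_\alpha$,
then $[P=\Q_\alpha u]\pv\tv{r=q_\alpha(d)}$ and $E[u]\pv e(d)$. By U2 and
the quantifier principle,
\[
E[\iota_\alpha P]\pv
\tv{r=q_\alpha(d)\text{ and }e(d)=\T\text{ for some }d\in\sD_\alpha}.
\]
This truth value is $e(\sel(r))$, because $e(\bot)=\F$. The last claim
follows by U7 and Lemma~\ref{lem:pv}(2).
\end{proof}

The next three lemmas show what the terms $\Omega_n$ accomplish.

\begin{lemma}[Naming]\label{lem:naming}\
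\begin{enumerate}
\item $N_n\pv\T$ and $C_n\pv\T$.
\item If $C_n\in\sH$, then $N_0\in\sH$ and $N_{n+1}\in\sH$.
\item If $N_n\in\sH$, then each instance of type $\alpha_n$ has at most one
possible value, and any such value is a possible value of a parameter.
\end{enumerate}
\end{lemma}

\begin{proof}
Consider a closed formula $\nexists x\,B$ with $x$ of nonflat type. Every
parameter of that type is an instance, and every instance $u$ of that type
satisfies $\Def(u)\pv\T$ by U7. By Lemma~\ref{lem:pv}(4),
$[\lambda x\,\tabf]u\pv\F$, and $[\lambda x\,B]u$ has every possible value
of $B[u/x]$. So if $B[u/x]$ has a possible value, the equation
$[\lambda x\,\tabf]u=[\lambda x\,B]u$ has the opposite one. By U6,
$\nexists x\,B\pv\F$ if $B[u/x]\pv\T$ for some instance $u$, and
$\nexists x\,B\pv\T$ if $B[p/x]\pv\F$ for every parameter $p$. In
contrapositive form:
\begin{enumerate}
\item[(i)] If $\nexists x\,B\in\sH$, then $\neg B[u/x]\in\sH$ for every
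instance $u$.
\item[(ii)] If $\neg\nexists x\,B\in\sH$, then $B[p/x]\in\sH$ for some
parameter $p$.
\end{enumerate}

If $\neg N_n\in\sH$, then (ii) and (i) give $\neg[p=p]\in\sH$ for some
parameter $p$. This contradicts Lemma~\ref{lem:main}(b,c). So $N_n\pv\T$ for
all $n$, and $C_n\pv\T$ by U4. If $N_0$ or $N_{n+1}$ is not in $\sH$, it
also has the possible value $\F$, and then $C_n\pv\F$. This proves (1) and
(2).

Suppose $N_n\in\sH$, and let $u$ be an instance of type $\alpha_n$. By (i)
and (ii), $[p=u]\in\sH$ for some parameter $p$. Choose $d$ with $p\pv d$. By
Lemma~\ref{lem:main}(c), every possible value of $u$ equals $d$.
\end{proof}

\begin{lemma}[Generic Instances]\label{lem:generic}
$\Omega_n$ has a possible value other than $\bot$. If $C_n\notin\sH$, then
every member of $\sX_{\alpha_n}\setminus\{\bot\}$ is a possible value of
$\Omega_n$.
\end{lemma}

\begin{proof}
Let $Y_\gamma$ be the set of possible values of $W^n_\gamma$. This term is
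closed, so Lemma~\ref{lem:pv}(5) gives
\begin{equation}\label{eq:any}
\lambda x_\beta\,W^n_\gamma\pv f\quad\text{for every }
f:\sD_\beta\to Y_\gamma .
\end{equation}
It therefore suffices to show that $Y_\gamma\ne\emptyset$, and that
$Y_\gamma=\sX_\gamma$ if $C_n\notin\sH$.

For $\gamma=o$ this follows from Lemma~\ref{lem:naming}(1). By
\eqref{eq:any} and Lemma~\ref{lem:const}, $Y_\ii$ contains $\sel(r)$ for
every $r:\sD_\ii\to Y_o$. It is thus nonempty, and if $Y_o=\{\T,\F\}$ it
contains $\bot$ and all of $\sD_\ii$.

For function types we use induction. If $Y_\ii$ meets $\sD_\ii$, then
$\Def(W^n_\ii)\pv\T$. In that case $Y_{\gamma\beta}$ contains every
$f:\sD_\beta\to Y_\gamma$, by \eqref{eq:any} and Lemma~\ref{lem:pv}(4). If
$\bot\in Y_\ii$, then $\bot\in Y_{\gamma\beta}$ by Lemma~\ref{lem:pv}(3). At
least one of these two cases holds, and both hold if $C_n\notin\sH$.
\end{proof}

\begin{lemma}[Frame Lemma]\label{lem:frame}
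The sets $\sD_\alpha$ form a frame. If no $C_n$ belongs to $\sH$, all its
function domains are full.
\end{lemma}

\begin{proof}
Each $\sD_\alpha$ is nonempty, by Lemma~\ref{lem:main}(a) or
Lemma~\ref{lem:generic}. If no $C_n$ belongs to $\sH$, the same lemmas give
$\sD_\alpha=\sX_\alpha\setminus\{\bot\}$ for all $\alpha$, and we are done.

Suppose some $C_m$ belongs to $\sH$. We claim that $N_n\in\sH$ for all $n$.
For $n=0$ this is Lemma~\ref{lem:naming}(2). Assume $N_n\in\sH$, and write
$\alpha_n=\gamma\beta$. By Lemma~\ref{lem:naming}(3), $\Omega_n$ has at most
one possible value. But $\sX_{\alpha_n}\setminus\{\bot\}$ has at least two
members, since $\sD_\beta$ is nonempty and $\sX_\gamma$ has at least two
members. So $C_n\in\sH$ by Lemma~\ref{lem:generic}, and hence
$N_{n+1}\in\sH$. This proves the claim. By Lemmas~\ref{lem:naming}(3)
and~\ref{lem:main}(a), every element of every $\sD_\alpha$ is now a possible
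value of a name.

Let $f\in\sD_{\alpha\beta}$ and $d\in\sD_\beta$ with $f(d)\ne\bot$. We must
show $f(d)\in\sD_\alpha$. If $\alpha$ is flat, this is
Lemma~\ref{lem:main}(a). Otherwise $\alpha\beta$ is nonflat too, so there
are a parameter $p\pv f$ and a name $b\pv d$. By Lemma~\ref{lem:pv}(3),
$p\,b\pv f(d)$. By Lemma~\ref{lem:pv}(3,5), $\lambda y[p\,b\,y]\pv f(d)$.
The last term is an instance of type $\alpha$.
\end{proof}

\begin{note}[The Two Cases]
In the second case of this proof a branch can name complex objects, one
application at a time. The choice of a large instance is thus traded for a
longer branch, and we make no claim that proofs become shorter. That
higher-order instantiation can make arbitrary formulas available in a
cut-free calculus is the theme of cut-simulation, studied by Benzm\"uller,
Brown, and Kohlhase~\cite{BBK09}. Here one fixed instance per type does this
work, and when it is not triggered the frame is standard. A related
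phenomenon appears in Steen's study~\cite{Steen26} of a different class of
Hintikka sets for total type theory, whose greatest unsaturated member has
a standard model with one individual.\hfill$\blacksquare$
\end{note}

\section{Soundness and Completeness}\label{sec:complete}

\begin{theorem}[Soundness Theorem]\label{thm:sound}
A refutable set of statements has no general model.
\end{theorem}

\begin{proof}
Tables have values in every general model by Lemma~\ref{lem:flat}. We check
that, if $\Gamma$ has a general model and a rule applies to $\Gamma$, then
$\Gamma$ together with some alternative has a general model.

This is clear for T1 and T6. For T2, reinterpret $p$ as a witness, using
Lemma~\ref{lem:gen}. For T3, observe that every instance is a parameter, a
table, a logical constant, or an abstraction, and so is defined.

For T4, each atom is equivalent to its unfolding. U4--U8 restate the
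semantics. In U1, both sides are false if $A$ is undefined, and otherwise
$[\lambda x\,B]A$ and $B[A/x]$ have the same value. In U2, both sides are
false unless $P$ denotes a singleton, in which case both say that its member
passes the test $E$. In U3, both sides are false unless $A$ has the value
$|\sigma|$ for some $\sigma\in\operatorname{dom}\tau$, in which case both
are equivalent to $E[\tau(\sigma)]$.

T5 is sound because tests of type $\alpha$ are false at $\bot_\alpha$. For
T7, if every alternative in $\Delta$ is false, then $M$ and $M'$ have the
same value. The premises of the first two rules are then contradictory, and
those of the other two imply the last alternative.
\end{proof}

Call a set of closed statements \emph{consistent} if no finite subset of it
is refutable. The next proof follows Smullyan's method~\cite{Smullyan68}.

\begin{lemma}[Extension Lemma]\label{lem:ext}
Let $\Gamma$ be consistent and contain only finitely many new parameters.
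Then $\Gamma$ extends to a Hintikka set obtained from it by a possibly
transfinite sequence of rule applications.
\end{lemma}

\begin{proof}
Refutability is invariant under type-preserving permutations of the
parameters that fix $c_0$. A finite superset of a refutable set is therefore
refutable: rename the witnesses to avoid the added statements, and note that
$\sU_\alpha(\Gamma)$ is monotone in $\Gamma$.

Suppose a rule applies to a consistent set $\Gamma'$. Then some alternative
can be added consistently. For otherwise we could choose a finite
$\Gamma''\subseteq\Gamma'$ that contains the premises, satisfies the side
condition, and becomes refutable on adding any one alternative. Then
$\Gamma''$ would be refutable.

There are $\kappa$ possible rule applications if the witness in T2 is left
unspecified. List them in a sequence of length $\kappa$ in which each occurs
cofinally often. Start from $\Gamma$. At each stage, if the listed
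application is available, add an alternative that preserves consistency.
Take unions at limits. Before any stage, fewer than $\kappa$ new parameters
have been used, so a witness can always be found. An application available
for the final union depends on finitely many of its statements. It is
therefore available from some stage on and is eventually treated. Hence the
union is a Hintikka set.
\end{proof}

\begin{theorem}[Model Existence Theorem]\label{thm:model}
For every Hintikka set $\sH$ there is a general model in which a table-free
sentence $A$ is true if $A\in\sH$ and false if $\neg A\in\sH$. If no $C_n$
belongs to $\sH$, the model can be taken standard.
\end{theorem}

\begin{proof}
Take the frame of Lemma~\ref{lem:frame}. Repeated use of
Lemma~\ref{lem:pv}(5) gives $\mathbf K\pv k$. It also gives
$\mathbf S\pv s$. For suppose $A\pv f$, $B\pv g$, and $C\pv d$, with $f,g,d$
in the frame. Then $g\cdot d$ is in the frame or is $\bot$, so
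$AC[BC]\pv(f\cdot d)\cdot(g\cdot d)$ by Lemma~\ref{lem:pv}(3). By
Lemma~\ref{lem:const}, $\Q_\alpha\pv q_\alpha$ and
$\iota_\ii\pv\sel_\ii$.

Each of $k$, $s$, $q_\alpha$, and $\sel_\ii$ therefore belongs to the frame:
by Lemma~\ref{lem:main}(a) if its type is flat, and otherwise because the
corresponding term is an instance. For each parameter $p$ over $\sH$, choose
$\sJ(p)$ in the frame with $p\pv\sJ(p)$, by Lemma~\ref{lem:main}(b).
Interpret the other parameters arbitrarily. By Lemma~\ref{lem:gen} we obtain
a general model, and it is standard if no $C_n$ is in $\sH$.

Let $A$ be a table-free wff over $\sH$, let $\varphi$ be an assignment, and
let $\theta$ replace each free variable $x$ of $A$ by a term
$\theta x\pv\varphi(x)$. We show
\[
\theta A\pv\sV_\varphi(A)
\]
by induction on $A$. For variables this is the hypothesis. For constants it
follows from the choice of $\sJ$ and Lemma~\ref{lem:const}. For applications
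it follows from Lemma~\ref{lem:pv}(3). Let $A$ be $\lambda x\,C$, and let
$B\pv d$ with $d$ in the frame. The induction hypothesis, applied to
$(\varphi:x/d)$ and to $\theta$ extended by $x\mapsto B$, gives the
hypothesis of Lemma~\ref{lem:pv}(5). That lemma yields the claim.

In particular, the truth value of a table-free sentence $A$ over $\sH$ is a
possible value of $A$. It cannot be $\F$ if $A\in\sH$, and it cannot be $\T$
if $\neg A\in\sH$.
\end{proof}

\begin{theorem}[Completeness Theorem]\label{thm:main}
Let $\sG$ be any set of sentences and $A$ any formula of {\qu}. Then
$\sG\models A$ iff $\sG\vdash_{\mathrm t}A$.
\end{theorem}

\begin{proof}
Let $\Gamma=\sG\cup\{\neg A^*\}$. Then $\sG\models A$ iff $\Gamma$ has no
general model. If $\sG\vdash_{\mathrm t}A$, then $\Gamma$ has none, by
Theorem~\ref{thm:sound}. Otherwise $\Gamma$ is consistent, and it has a
general model by Lemma~\ref{lem:ext} and Theorem~\ref{thm:model}.
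\end{proof}

\begin{corollary}[Elimination of Cuts and Instances]
For a set $\sG$ of sentences, $A$ is provable from $\sG$ in Farmer's system
iff $\sG\vdash_{\mathrm t}A$. The relation $\vdash_{\mathrm t}$ is unchanged
if one adds the cut rule, with no premises and alternatives
$\Phi\mid\neg\Phi$, or admits all closed abstractions in T3, or both.
\end{corollary}

\begin{proof}
By~\cite[section~7]{Farmer08}, $A$ is provable from $\sG$ in Farmer's system
iff $\sG\models A$. The added rules are sound. Both claims now follow from
Theorem~\ref{thm:main}.
\end{proof}

Finally, the terms $\Omega_n$ do not intrude on first-order reasoning. Call
$\Q_\alpha$ \emph{elementary} if the argument types of $\alpha$ are flat,
and call $\iota_\alpha$ elementary if $\alpha$ is flat. A wff or atom is
elementary if all its logical constants are. This allows the connectives,
quantification and description over individuals, and parameters and
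abstractions of all types. The following is the counterpart for {\qu} of
Brown and Smolka's theorem on extended first-order logic~\cite{BS10}.

\begin{corollary}[Elementary Formulas]
Let the formula $A$ and the sentences in $\sG$ be elementary. Then a tableau
starting from a subset of $\sG\cup\{\neg A^*\}$ can apply T3 only at flat
types. Moreover, $\sG\vdash_{\mathrm t}A$ iff $A$ is valid in every standard
model of $\sG$.
\end{corollary}

\begin{proof}
An occurrence in a statement is \emph{negative} if it lies under an odd
number of signs $\neg$. Call a statement \emph{good} if every negative
$\Sigma$ in it binds a variable of flat type, and every nonelementary atom
in it is a negatively occurring equation between elementary wffs.

The initial statements are good, and every rule preserves goodness. This is
clear for T1, T2, and T6. A good premise of T3 is instantiated by a table.
The premises of T5 and T7 are elementary, and the equations produced by T7
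are negated. The unfolding of an elementary atom has only elementary atoms
and quantifiers of flat type. The remaining case is a negated nonelementary
equation, unfolded by U6. There the quantifier $\Pi x_\beta$ contributes a
positive $\Sigma$, and $[Ax=Bx]$ occurs negatively. This proves the first
claim.

The formulas $C_n$ are not elementary, so they are not good statements. If
$\sG\nvdash_{\mathrm t}A$, the Hintikka set of Lemma~\ref{lem:ext} therefore
contains no $C_n$, and Theorem~\ref{thm:model} gives a standard model of
$\sG$ in which $A^*$ is false. The converse is soundness.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

Farmer's theorem says that every consequence of a set of sentences of {\qu}
has a proof. Theorem~\ref{thm:main} says that it has a cut-free proof in
which each step is chosen from a finite list. The instances on that list are
tables, parameters, single applications, the operators $\mathbf K$,
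$\mathbf S$, $\Q_\alpha$, and $\iota_\ii$, and one further term for each
nonflat type. The semantics is Farmer's, and the hypotheses are, as in his
theorem, an arbitrary set of sentences.

The theorem limits the choices available at a step. It does not bound the
length of a proof or the types that occur in it. How much longer proofs in
{\tu} must be than cut-free proofs with unrestricted instances is a question
we leave open.

\begin{thebibliography}{99}

\bibitem{Andrews71} P.~B. Andrews. Resolution in type theory.
\emph{Journal of Symbolic Logic}, 36:414--432, 1971.

\bibitem{Andrews72} P.~B. Andrews. General models, descriptions, and choice
in type theory. \emph{Journal of Symbolic Logic}, 37:385--394, 1972.

\bibitem{Andrews89} P.~B. Andrews. On connections and higher-order logic.
\emph{Journal of Automated Reasoning}, 5:257--291, 1989.

\bibitem{Andrews02} P.~B. Andrews. \emph{An Introduction to Mathematical
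Logic and Type Theory: To Truth through Proof}. Kluwer, second edition,
2002.

\bibitem{Backes10} J.~Backes. \emph{Tableaux for Higher-Order Logic with
If-Then-Else, Description and Choice}. Master's thesis, Saarland University,
2010.

\bibitem{BB11} J.~Backes and C.~E. Brown. Analytic tableaux for higher-order
logic with choice. \emph{Journal of Automated Reasoning}, 47:451--479, 2011.

\bibitem{BBK09} C.~Benzm\"uller, C.~E. Brown, and M.~Kohlhase.
Cut-simulation and impredicativity. \emph{Logical Methods in Computer
Science}, 5(1), 2009.

\bibitem{BK26} C.~Benzm\"uller and D.~Kirchner. HOL in HOL: mechanized
soundness, completeness and consistency, with and without infinity.
arXiv:2611.17884, 2026.

\bibitem{Brown07} C.~E. Brown. \emph{Automated Reasoning in Higher-Order
Logic: Set Comprehension and Extensionality in Church's Type Theory}.
College Publications, 2007.

\bibitem{BS10} C.~E. Brown and G.~Smolka. Analytic tableaux for simple type
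theory and its first-order fragment. \emph{Logical Methods in Computer
Science}, 6(2), 2010. arXiv:1004.1947.

\bibitem{Church40} A.~Church. A formulation of the simple theory of types.
\emph{Journal of Symbolic Logic}, 5:56--68, 1940.

\bibitem{Farmer90} W.~M. Farmer. A partial functions version of Church's
simple theory of types. \emph{Journal of Symbolic Logic}, 55:1269--1291,
1990.

\bibitem{Farmer08} W.~M. Farmer. Andrews' type theory with undefinedness. In
\emph{Reasoning in Simple Type Theory: Festschrift in Honor of Peter B.
Andrews on his 70th Birthday}, pages 223--242. College Publications, 2008.
Revised version, arXiv:1406.7492, 2014.

\bibitem{Farmer23} W.~M. Farmer. \emph{Simple Type Theory: A Practical Logic
for Expressing and Reasoning About Mathematical Ideas}. Birkh\"auser, 2023.

\bibitem{GLR93} A.~Gavilanes-Franco, F.~Lucio-Carrasco, and
M.~Rodr\'{\i}guez-Artalejo. Reasoning with higher order partial functions.
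In \emph{Computer Science Logic (CSL '92)}. Springer, 1993.
doi:10.1007/3-540-56992-8\_12.

\bibitem{Henkin50} L.~Henkin. Completeness in the theory of types.
\emph{Journal of Symbolic Logic}, 15:81--91, 1950.

\bibitem{Manzano23} M.~Manzano, A.~Huertas, P.~Blackburn, M.~Martins, and
V.~Aranda. Hybrid partial type theory. \emph{Journal of Symbolic Logic},
published online 2023. doi:10.1017/jsl.2023.33.

\bibitem{Prawitz68} D.~Prawitz. Hauptsatz for higher order logic.
\emph{Journal of Symbolic Logic}, 33:452--457, 1968.

\bibitem{Smullyan68} R.~M. Smullyan. \emph{First-Order Logic}. Springer,
1968.

\bibitem{Steen26} A.~Steen. The greatest unsaturated Hintikka set for
extensional type theory. arXiv:2612.24449, 2026.

\bibitem{Takahashi67} M.~Takahashi. A proof of cut-elimination theorem in
simple type-theory. \emph{Journal of the Mathematical Society of Japan},
19:399--410, 1967.

\end{thebibliography}

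\end{document}
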